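\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nnz}{\operatorname{nnz}}

\title{A Short Proof of the Convergence Bound for\\ Moment-Based Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender can be learned from implicit feedback by factorizing the second and third moments of the items that users select. Dasgupta stated a finite-sample bound for this method, with a proof that rests on the long analysis of the robust tensor power method. We give a short, self-contained proof in which a single scalar recursion controls the power method. The statement needs a correction: for the binary estimators and normalizers printed in the original paper it is false, as we show by two examples. We make explicit the assumptions on the moment estimates that the original proof uses. Under them we obtain both of the original inequalities, with smaller constants, a better dependence on the smallest eigenvalue, and one sample-size condition in place of three.
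\end{abstract}

\section{Introduction}

Many services record which items a user has chosen but receive no ratings. Dasgupta \cite{Das} fits a latent variable model to such records by the Method of Moments. The algorithm whitens the third moment with the second, decomposes the resulting small tensor, and maps the components back to the items. The main theorem of \cite{Das} bounds the error of the parameters obtained from $N$ users by an explicit multiple of $N^{-1/2}$.

Its proof imports a tail inequality, a perturbation bound for whitened tensors, and the guarantee of Anandkumar, Ge, Hsu, Kakade and Telgarsky for the robust tensor power method \cite[Theorem 5.1]{AGHKT}. Most of the difficulty lies in the last result, whose proof takes five lemmas and follows the iteration through several phases. Later analyses have other aims. Wang and Anandkumar \cite{WA} relax the noise condition for structured noise. Mu, Hsu and Goldfarb \cite{MHG} avoid the iteration by assuming that best rank-one approximations are computed exactly. Auddy and Yuan \cite{AY} analyze the iteration from a warm start and treat initialization separately.

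We analyze the power method of \cite{AGHKT} itself, with its random starts, finitely many iterations and deflation, in about a page. Three observations shorten the argument. First, let $r$ be the largest ratio $|z_i/z_k|$, $i\ne k$, for a unit vector $z\in\R^K$. Then $z_k^{-2}\le 1+Kr^2$, so the dimension-dependent part of the noise can be absorbed into the quadratic term of a recursion for $r$. That recursion covers the whole run. Second, a two-term identity bounds the deflation error with no case distinction. Third, symmetry and Jensen's inequality give the probability of a good start with no Gaussian tail estimates. Beyond elementary linear algebra and probability, the whole proof uses only the inequalities of Weyl and McDiarmid.

Several ingredients are borrowed. The division into initialization, iteration and deflation is from \cite{AGHKT}. So are the use of coordinate ratios and the insight that the deflation error is small near components not yet found. Sharan and Valiant \cite{SV} used a scalar quadratic recursion of a similar form for tensors with incoherent components. Our treatment of the best restart follows \cite{AGHKT} and \cite[Lemma 2.3]{MHG}. Measuring the whitening error in relative terms, which is what improves the eigenvalue dependence, follows Hsu and Kakade \cite{HK}. The concentration argument is standard; see \cite{HKZ}.

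We do not prove the theorem of \cite{Das} in its literal form, because that form is false. Sections 2 and 3 give the model, the algorithm and the corrected statement. Section 4 gives the counterexamples, and the appendix contains the proof.

\section{Latent Variable Model}

\subsection{Generative Model}

There are $N$ users, $D$ items and $K$ latent states. State $k$ has probability $\pi_k>0$ and an item distribution $\bar\mu_k\in\R^D$. The vectors $\bar\mu_k$ are linearly independent. User $i$ draws $\ell_i$ items, and $x_i\in\{0,1\}^D$ marks the items drawn. When a user's draws are independent given one shared state, as assumed in the moment calculation of \cite{Das}, pairs and triples of draws have the laws
\begin{equation}\label{eq:moments}
M_2=\sum_{k=1}^K\pi_k\,\bar\mu_k^{\otimes2},\qquad
M_3=\sum_{k=1}^K\pi_k\,\bar\mu_k^{\otimes3}.
\end{equation}
Our proof uses the model only through these formulas. Put $\lambda_k=\pi_k^{-1/2}$, $\mu_k=\sqrt{\pi_k}\,\bar\mu_k$ and $A=[\mu_1|\cdots|\mu_K]$. Then $M_2=AA^\top$ and $M_3=\sum_k\lambda_k\mu_k^{\otimes3}$.

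Let $\sigma_1$ and $\sigma=\sigma_K$ be the largest and smallest nonzero eigenvalues of $M_2$. The number $\|\mu_k\|^2\le\pi_k$ is a diagonal entry of $A^\top A$, so
\begin{equation}\label{eq:basic}
\sigma\le\|\mu_k\|^2\le\sigma_1,\qquad 1\le\lambda_k\le\sigma^{-1/2}.
\end{equation}

Vector norms are Euclidean and matrix norms are operator norms. For a third order tensor, $\|S\|$ is the supremum of $|S(a,b,z)|$ over unit vectors $a,b,z$. By Cauchy--Schwarz it is at most the Frobenius norm $\|S\|_F$. We abbreviate the vector $S(I,z,z)$ to $S(z)$.

\subsection{Parameter Extraction}\label{sec:alg}

Given symmetric estimates $\hat M_2$ and $\hat M_3$, the algorithm proceeds as follows.

\begin{enumerate}
\item Let the diagonal matrix $\Sigma$ hold the $K$ largest eigenvalues of $\hat M_2$, and let the columns of $\Omega$ be corresponding orthonormal eigenvectors. Set $\hat W=\Omega\Sigma^{-1/2}$, $\hat W^\dagger=\Omega\Sigma^{1/2}$ and $\hat T=\hat M_3(\hat W,\hat W,\hat W)$.
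\item Starting from $S=\hat T$, perform $K$ rounds. In each round, draw $L$ independent uniform unit vectors and apply $z\mapsto S(z)/\|S(z)\|$ to each of them $m$ times, leaving $z$ unchanged if $S(z)=0$. Select the endpoint with the largest $S(z,z,z)$, and iterate $m$ more times to obtain $v$. Output $v$ and $\hat\lambda=S(v,v,v)$, and replace $S$ by $S-\hat\lambda v^{\otimes3}$.
\item From the output pairs $(\hat\lambda_k,v_k)$ form $\hat\mu_k=\hat W^\dagger v_k$ and $\hat\pi_k=\hat\lambda_k^{-2}$.
\end{enumerate}

Step 2 is the robust tensor power method, the routine for which the proof in \cite{Das} is written. That proof compares $\hat\mu_k$ with its noiseless counterpart, which is $\mu_k$. We bound this error, and also the error of $\hat\lambda_k\hat\mu_k$ as an estimate of the probability vector $\bar\mu_k$.

\section{Implementation Detail}

The estimates in \cite{Das} are
\begin{equation}\label{eq:binary}
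\hat M_j=\frac1{d_jN}\sum_{i=1}^Nx_i^{\otimes j},\qquad
d_j=\frac1N\sum_{i=1}^N\nnz(x_i)^j\qquad(j=2,3),
\end{equation}
where $\nnz$ counts nonzero entries; $d_j$ is written $\tilde d_{js}$ there. The proof of \cite[Lemma 3]{Das} takes $\|x_i\|\le1$, treats $d_j$ as a constant, and identifies $\E x_i^{\otimes j}$ with $d_jM_j$. These steps do not follow from the model. We state them as an assumption, in a more general form.

\begin{assumption}\label{as}
For $j=2,3$ we have $\hat M_j=(d_jN)^{-1}\sum_{i=1}^NZ_{j,i}$, where $d_j>0$ is a constant and $Z_{j,1},\dots,Z_{j,N}$ are i.i.d.\ symmetric tensors of order $j$ with $\|Z_{j,i}\|_F\le1$ and $\E Z_{j,i}=d_jM_j$.
\end{assumption}

Two cases are of interest.
\begin{enumerate}
\item[(a)] The setting of the proof in \cite{Das} is the case $Z_{j,i}=x_i^{\otimes j}$ with $\|x_i\|\le1$.
\item[(b)] Suppose the users are i.i.d.\ and each makes at least three draws. Represent each draw by a standard basis vector of $\R^D$. Let $Z_{j,i}$ be the average of the tensor products of these vectors over all ordered $j$-tuples of distinct positions in the list of user $i$. This is the usual unbiased estimate \cite{AGHKT}. Its entries are nonnegative with sum $1$, so the model implies Assumption~\ref{as} with $d_2=d_3=1$.
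\end{enumerate}

\subsection{Convergence Bound}

Fix $\delta\in(0,1)$ and let $\varepsilon=1+\sqrt{\log(1/\delta)/2}$. Theorem 1 of \cite{Das} asserts that, with probability at least $1-\delta$,
\begin{align}
\|\mu_k-\hat\mu_k\|&\le\Big(\frac{160}{d_2\sigma^{5/2}}+\frac{32\sqrt2}{d_3\sigma^{3/2}}+\frac4{d_2\sigma}\Big)\frac{\sqrt{\sigma_1}\,\varepsilon}{\sqrt N},\label{eq:oldmu}\\
|\pi_k-\hat\pi_k|&\le\Big(\frac{200}{\sigma^{5/2}}+\frac{40\sqrt2}{\sigma^{3/2}}\Big)\frac{\varepsilon}{d_3\sqrt N},\label{eq:oldpi}
\end{align}
provided that $N$ is at least each of three thresholds. The first, $n_1$, depends only on $K$ and $\pi_{\max}/\pi_{\min}$. Up to unspecified constant factors, the others are
\[
n_2=\Big(\frac{\varepsilon}{d_2\sigma}\Big)^2,\qquad
n_3=K^2\Big(\frac{10}{d_2\sigma^{5/2}}+\frac{2\sqrt2}{d_3\sigma^{3/2}}\Big)^2\varepsilon^2 .
\]
We prove the following. Throughout, $c=10^{-5}$.

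\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $N$ be large enough that
\[
\tau:=\Big(\frac8{d_2}+\frac4{d_3}\Big)\frac{\varepsilon}{\sigma^{3/2}\sqrt N}\le\frac cK .
\]
Run the algorithm with $L\ge2K^2\log(3K/\delta)$ and $m\ge5+\log_2\log N$. With probability at least $1-\delta$, after relabelling the output, every $k$ satisfies
\begin{equation}\label{eq:new}
\|\mu_k-\hat\mu_k\|\le7\sqrt{\sigma_1}\,\tau,\qquad
\|\bar\mu_k-\hat\lambda_k\hat\mu_k\|\le7\sqrt{\sigma_1}\,\tau,\qquad
|\pi_k-\hat\pi_k|\le5\tau .
\end{equation}
The condition on $N$ holds whenever $N\ge2c^{-2}n_3$. The bounds \eqref{eq:new} imply \eqref{eq:oldmu}. They imply \eqref{eq:oldpi} when $d_3\sigma\le d_2$, which is automatic in cases (a) and (b).
\end{theorem}

The thresholds $n_1$ and $n_2$ are not needed. Theorem~\ref{thm:main} comes from a statement that makes no assumption about sampling. That statement also applies to the estimates \eqref{eq:binary}, with their bias counted in the errors.

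\begin{theorem}\label{thm:det}
Let $\hat M_2,\hat M_3$ be symmetric with $\|\hat M_j-M_j\|\le e_j$, and suppose that $\tau:=(4e_2+2e_3)\sigma^{-3/2}$ lies in $(0,c/K]$. If $L\ge2K^2\log(3K/\delta)$ and $m\ge5+\log_2\log\big(1/(\tau\sqrt\sigma)\big)$, then \eqref{eq:new} holds after relabelling, with probability at least $1-\delta/3$ over the random starts.
\end{theorem}

Appendices A--D prove both theorems.

\section{Counterexamples}

Both examples are instances of the generative process of \cite{Das} in which each user has a single state. In this section $d_2$ and $d_3$ are the empirical quantities in \eqref{eq:binary}. They are at least $1$, so in both examples the three thresholds stay bounded as $N\to\infty$.

\subsection{The Binary Estimates Are Inconsistent}

Take $K=1$, $D=2$, $\bar\mu_1=(\frac12,\frac12)^\top$ and one draw per user. Then $d_2=d_3=1$ and $\sigma=\frac12$. For odd $N$, the matrix $\hat M_2$ of \eqref{eq:binary} is diagonal with distinct diagonal entries. Hence $\hat\mu_1$ lies on a coordinate axis, and every multiple of it is at distance at least $\frac12$ from $\mu_1=\bar\mu_1$. The right side of \eqref{eq:oldmu} tends to zero, so \eqref{eq:oldmu} fails with probability one for large odd $N$.

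\subsection{No Estimator Attains the Printed Normalization}

Take $K=2$ and two disjoint blocks of $\ell+1$ items. State $k$ puts mass $\frac12$ on one item of block $k$ and mass $\frac1{2\ell}$ on each other item of that block. Every user makes $\ell$ draws. We compare the model with $\pi_1=\frac12$ to the model with $\pi_1=\frac12+s$, where $s=1/(4\sqrt N)$. Both have $\sigma\ge\frac1{16}$.

The law of $\nnz(x_i)$ does not depend on the state, and its mean is at least $\ell(1-e^{-1/2})>\ell/3$. Thus $d_3\ge\ell/3$ with probability $1-o(1)$ as $N\to\infty$. For $\delta=0.1$, the right side of \eqref{eq:oldpi} is then at most $C/(\ell\sqrt N)$ with $C$ absolute. Fix $\ell>8C$, so that this is less than $s/2$.

If an estimator satisfied \eqref{eq:oldpi} in both models, even up to relabelling, the event $|\hat\pi_1-\frac12|<s/2$ would have probability at least $0.9-o(1)$ in the first and at most $0.1+o(1)$ in the second. But the models differ only in the law of the $N$ states. Their Kullback--Leibler divergence is therefore at most $4Ns^2=\frac14$, and by Pinsker's inequality their total variation distance is at most $1/\sqrt8<0.36$. This is a contradiction.

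\section{Conclusion}

The convergence bound of \cite{Das} holds under the assumptions used in its original proof, and it follows from three elementary lemmas. With the usual unbiased moment estimates, the model itself supplies those assumptions, with $d_2=d_3=1$. The further gain from long item lists that the printed statement promises is not available in general. We have not optimized $c$ or the number of restarts. Our $L$ is polynomial in $K$, as in \cite{Das}, while the longer analyses in \cite{AGHKT,WA} allow nearly linear $L$.

\appendix

\section{Whitening}

We use Weyl's inequality: corresponding ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference.

\begin{lemma}\label{lem:white}
Suppose that $\|\hat M_j-M_j\|\le e_j$ and $\eta:=e_2/\sigma\le\frac14$. Let $\tau=(4e_2+2e_3)\sigma^{-3/2}$. There is an orthonormal basis $u_1,\dots,u_K$ of $\R^K$ such that, with $T=\sum_k\lambda_ku_k^{\otimes3}$,
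\[
\|\hat T-T\|\le\tau,\qquad
\|\hat W^\dagger\|\le1.2\sqrt{\sigma_1},\qquad
\lambda_k\|\hat W^\dagger u_k-\mu_k\|\le\sqrt{\sigma_1}\,\tau .
\]
\end{lemma}

\begin{proof}
The top $K$ eigenvalues of $\hat M_2$ lie in $[\frac34\sigma,\frac54\sigma_1]$, and the others lie in $[-e_2,e_2]$. This gives $\|\hat W\|^2\le4/(3\sigma)$ and the second claim.

Take a polar decomposition $\hat W^\top A=HU$, with $H$ positive semidefinite and $U=[u_1|\cdots|u_K]$ orthogonal. The matrix $I-H^2=\hat W^\top(\hat M_2-M_2)\hat W$ has norm at most $\frac43\eta\le\frac13$. So each eigenvalue $h$ of $H$ exceeds $\frac13$ and satisfies $|1-h|=|1-h^2|/(1+h)\le\eta$. Thus $\|H-I\|\le\eta$.

We have $M_3(\hat W,\hat W,\hat W)=T(H,H,H)$. Also $\|T\|\le\max_k\lambda_k\le\sigma^{-1/2}$, by Cauchy--Schwarz and \eqref{eq:basic}. Hence
\[
\|\hat T-T\|\le\big((1+\eta)^3-1\big)\|T\|+\|\hat W\|^3e_3\le4\eta\sigma^{-1/2}+2e_3\sigma^{-3/2}=\tau .
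\]

Finally let $P=\Omega\Omega^\top$, so that $\hat W^\dagger Hu_k=P\mu_k$ and $\|(I-P)M_2\|\le\|(I-P)\hat M_2\|+e_2\le2e_2$. Since $\mu_k$ lies in the range of $M_2$, we can write $\mu_k=M_2w$ with $\|w\|\le\|\mu_k\|/\sigma\le\sqrt{\sigma_1}/\sigma$. Therefore
\[
\|\hat W^\dagger u_k-\mu_k\|\le\|\hat W^\dagger(I-H)u_k\|+\|(I-P)M_2w\|\le3.2\,\eta\sqrt{\sigma_1}.
\]
Multiplying by $\lambda_k\le\sigma^{-1/2}$ gives the third claim.
\end{proof}

\section{Tensor Power Method}

\begin{lemma}\label{lem:power}
Let $T=\sum_k\lambda_ku_k^{\otimes3}$, where $u_1,\dots,u_K$ is an orthonormal basis of $\R^K$ and all $\lambda_k>0$. Let $\hat T$ be symmetric with $\|\hat T-T\|\le\tau$, where $0<\tau\le c\lambda_{\min}/K$. If $m\ge5+\log_2\log(\lambda_{\max}/\tau)$, then with probability at least $1-Ke^{-L/(2K^2)}$ the output of Step 2 satisfies, after relabelling,
\begin{equation}\label{eq:goal}
\|v_k-u_k\|\le3\tau/\lambda_k,\qquad|\hat\lambda_k-\lambda_k|\le2\tau
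\end{equation}
for every $k$. Note that \eqref{eq:goal} implies $\|\hat\lambda_kv_k-\lambda_ku_k\|\le5\tau$.
\end{lemma}

\begin{proof}
Suppose that the earlier rounds have produced pairs satisfying \eqref{eq:goal} for the indices in a set $J$. It suffices to show that the next round adds a new index, except with probability $e^{-L/(2K^2)}$. Scaling the tensors and $\tau$ by a common positive factor changes neither the iterates nor the claim. So assume $\max_{i\notin J}\lambda_i=1$, whence $K\tau\le c$. The current tensor is
\[
S=T_0+(\hat T-T)-R,\qquad
T_0=\sum_{i\notin J}\lambda_iu_i^{\otimes3},\qquad
R=\sum_{j\in J}\big(\hat\lambda_jv_j^{\otimes3}-\lambda_ju_j^{\otimes3}\big).
\]
For a unit vector $z$, write $z_i=\ip{u_i}{z}$. Then $T_0(z)=\sum_{i\notin J}\lambda_iz_i^2u_i$.

\medskip\noindent\emph{Deflation.}
Put $p=p(z)=(\sum_{j\in J}z_j^2)^{1/2}+3c$. By \eqref{eq:goal} we have $\sum_{j\in J}\|v_j-u_j\|^2\le(3c)^2$. So both $(\ip{u_j}{z})_{j\in J}$ and $(\ip{v_j}{z})_{j\in J}$ have norm at most $p$. Now
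\[
R(z)=\sum_{j\in J}\ip{v_j}{z}^2(\hat\lambda_jv_j-\lambda_ju_j)
+\sum_{j\in J}\lambda_j\ip{v_j-u_j}{z}\ip{v_j+u_j}{z}\,u_j .
\]
The first sum has norm at most $5\tau p^2$. The terms of the second are orthogonal, so it has norm at most $3\tau\cdot2p$. As $p\le1+3c$,
\begin{equation}\label{eq:noise}
\|S(z)-T_0(z)\|\le(1+12p)\tau\le14\tau .
\end{equation}

\medskip\noindent\emph{Iteration.}
Call $z$ \emph{good for $k$} if
\[
k\notin J,\qquad\lambda_k\ge0.99,\qquad r:=\max_{i\ne k}|z_i/z_k|\le\tfrac34,
\]
where $r=0$ if $K=1$. We claim that, from a start that is good for $k$, every iterate $z$ from step $m-1$ onward satisfies
\begin{equation}\label{eq:close}
\|S(z)-\lambda_ku_k\|\le1.5\tau,\qquad|S(z,z,z)-\lambda_k|\le2\tau .
\end{equation}

A good vector has $z_k^{-2}\le1+(K-1)r^2\le K$. By \eqref{eq:noise}, coordinate $k$ of $S(z)/z_k^2$ is at least $0.99-14c$, and every other coordinate has absolute value at most $r^2+14\tau(1+Kr^2)$. The next iterate therefore has a positive $k$th coordinate, and its ratio is
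\[
r'\le\frac{(1+14c)r^2+14\tau}{0.99-14c}\le1.02\,r^2+15\tau\le\max\{1.2\,r^2,\,100\tau\}.
\]
The last step bounds a convex combination, with weights $0.85$ and $0.15$, by its larger term. By induction the iterates stay good, and after $t$ steps $1.2\,r\le\max\{0.9^{2^t},120\tau\}$. Since $0.9^{16}<1/e$, we get $r\le100\tau$ for $t\ge m-1$.

For these iterates,
\[
1-z_k\le1-z_k^2\le K(100\tau)^2\le\tau/10 .
\]
It follows that $\|T_0(z)-\lambda_ku_k\|\le2(1-z_k^2)\le\tau/5$ and that $p(z)\le\sqrt{\tau/10}+3c\le0.01$. So \eqref{eq:noise} gives the first inequality in \eqref{eq:close}. Taking the inner product with $z$ and using $1-z_k\le\tau/10$ gives the second.

\medskip\noindent\emph{Initialization.}
Fix $a\notin J$ with $\lambda_a=1$. Write a random start as $g/\|g\|$, with independent standard normal coordinates $g_i$. Let $G=\max_{i\ne a}|g_i|$, with $G=0$ if $K=1$, and let $F(t)=\Pr[g_a\ge t]$. By symmetry, $\E F(G)=1/(2K)$. If two independent standard normals are both at least $t$, their sum divided by $\sqrt2$ is at least $\sqrt2\,t$. Hence $F(\sqrt2\,t)\ge F(t)^2$, and Jensen's inequality gives
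\[
\Pr\big[|g_a|\ge\sqrt2\,G\big]=2\,\E F(\sqrt2\,G)\ge2\big(\E F(G)\big)^2=\frac1{2K^2}.
\]
As $1/\sqrt2<\frac34$, one of the $L$ starts is good for $a$, except with probability $e^{-L/(2K^2)}$.

\medskip\noindent\emph{Selection.}
By \eqref{eq:close}, that start ends with value at least $1-2\tau$. The selected endpoint $y$ has at least this value, so \eqref{eq:noise} gives
\[
\sum_{i\notin J}(\lambda_iy_i)\,y_i^2=T_0(y,y,y)\ge1-16\tau\ge0.99 .
\]
Hence $\lambda_ky_k\ge0.99$ for some $k\notin J$. Both factors are then at least $0.99$, so $y$ is good for $k$. Thus \eqref{eq:close} holds for the last two iterates from $y$, namely $z$ and $v=S(z)/\|S(z)\|$. At $z$ it gives
\[
\|v-u_k\|\le2\|S(z)-\lambda_ku_k\|/\lambda_k\le3\tau/\lambda_k,
\]
and at $v$ it gives $|\hat\lambda-\lambda_k|\le2\tau$. This is \eqref{eq:goal} for the new index $k$.
\end{proof}

\section{Tail Inequality}

We use McDiarmid's inequality \cite{McD}: if a function $f$ of $N$ independent variables changes by at most $b$ when any one variable changes, then $\Pr[f\ge\E f+t]\le\exp(-2t^2/(Nb^2))$ for $t>0$.

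\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_N$ be i.i.d.\ in the unit ball of a Euclidean space, and let $f=\|\frac1N\sum_iZ_i-\E Z_1\|$. Then $\Pr[f>2\varepsilon/\sqrt N]\le\delta/3$.
\end{lemma}

\begin{proof}
Independence gives $\E f^2\le1/N$. If $\delta\ge\frac34$, Markov's inequality bounds the probability by $\frac14\le\delta/3$. Otherwise $s:=\sqrt{2\log(1/\delta)}\ge\frac34$, and $2\varepsilon=2+s$. McDiarmid's inequality with $b=2/N$ and $t=(1+s)/\sqrt N$ bounds the probability by $e^{-(1+s)^2/2}=\delta e^{-1/2-s}\le\delta/3$.
\end{proof}

\section{Bounds on the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We have $e_2/\sigma\le\tau\sqrt\sigma/4\le\frac14$, so Lemma~\ref{lem:white} applies. By \eqref{eq:basic}, Lemma~\ref{lem:power} applies to the resulting $T$, with failure probability at most $\delta/3$. When it succeeds,
\begin{align*}
\|\hat\mu_k-\mu_k\|&\le\|\hat W^\dagger\|\,\|v_k-u_k\|+\|\hat W^\dagger u_k-\mu_k\|\le(3.6+1)\sqrt{\sigma_1}\,\tau,\\
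\|\hat\lambda_k\hat\mu_k-\bar\mu_k\|&\le\|\hat W^\dagger\|\,\|\hat\lambda_kv_k-\lambda_ku_k\|+\lambda_k\|\hat W^\dagger u_k-\mu_k\|\le(6+1)\sqrt{\sigma_1}\,\tau .
\end{align*}
Both $\lambda_k$ and $\hat\lambda_k$ are at least $1-2\tau$. The mean value theorem gives $|\hat\lambda_k^{-2}-\lambda_k^{-2}|\le4\tau/(1-2\tau)^3\le5\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:tail} in the Frobenius norm for $j=2,3$. Except with probability $2\delta/3$, both bounds $\|\hat M_j-M_j\|\le e_j:=2\varepsilon/(d_j\sqrt N)$ hold. For these $e_j$ the two definitions of $\tau$ agree. Since $d_2\sigma\le\|\E Z_{2,1}\|\le1$, we have $1/(\tau\sqrt\sigma)\le d_2\sigma\sqrt N\le N$, so $m$ is large enough. Theorem~\ref{thm:det} now gives \eqref{eq:new} with total failure probability at most $\delta$.

It remains to compare with \cite{Das}, using $\sigma\le1$. We have $K\tau\le\sqrt{2n_3/N}$, so $N\ge2c^{-2}n_3$ suffices. Inequality \eqref{eq:oldmu} follows from \eqref{eq:new} because $56\le160$ and $28\le32\sqrt2$. If $d_3\sigma\le d_2$, then \eqref{eq:oldpi} follows because $40/d_2\le200/(d_3\sigma)$ and $20\le40\sqrt2$.

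The condition $d_3\sigma\le d_2$ is clear in case (b). In case (a), choose $w$ with $\ip{w}{\bar\mu_1}=1$ and $\ip{w}{\bar\mu_k}=0$ for $k>1$. By \eqref{eq:moments},
\[
d_3\pi_1\|\bar\mu_1\|=\big\|\E\big[\ip{w}{x_1}^2x_1\big]\big\|\le\E\ip{w}{x_1}^2=d_2\pi_1 .
\]
Since $\sigma\le\sqrt\sigma\le\|\bar\mu_1\|$ by \eqref{eq:basic}, we get $d_3\sigma\le d_2$.
\end{proof}

\end{document}
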